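# A short proof of the minimax rates for the norm of a sparse vector under correlated noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $s$-sparse vector $\theta$ is observed in Gaussian noise with covariance matrix $\sigma^2\Sigma$, where only the diagonal of $\Sigma$ and a bound on its Frobenius norm are given. Wang, Yang and Tsybakov found the minimax rates of estimating $\|\theta\|_2$ in this model, for known and for unknown $\sigma$. We give a short proof of both rates, including the lower bounds, that uses no earlier minimax result. For unknown $\sigma$ we use a different estimator, built from a fixed number of the largest observations. It attains the rate in mean square also in the sparse regime, where the earlier uniform guarantee was a bound in probability.

**MSC2020 subject classifications:** 62G05, 62C20.

**Keywords and phrases:** Correlated noise, minimax estimation, order statistics, sparsity, unknown noise level.

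## 1. Introduction

We observe a vector
$$Y=\theta+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Sigma),$$
where $\sigma>0$ and $\theta\in\mathbb R^d$ has at most $s$ non-zero coordinates, $1\le s\le d$. The diagonal entries $\sigma_i^2$ of $\Sigma$ are known and the other entries are not. The aim is to estimate $\|\theta\|_2$. For $\sqrt d\le\rho\le d$, which is the range of the Frobenius norm of a correlation matrix, let
$$\Theta(s,d,\rho)=\{(\theta,\Sigma):\ \|\theta\|_0\le s,\ \|\Sigma\|_F\le\rho,\ \Sigma_{ii}=1\text{ for all }i\}.$$
For any $\rho>0$ define
$$\phi=\begin{cases}s\log(1+\rho^2/s^2),& s\le\rho,\\ \rho,& s>\rho,\end{cases}
\qquad
\phi^*=\begin{cases}s\log(1+\rho^2/s^2),& s\le\rho,\\[2pt] \dfrac{s}{1\vee\log(s/\rho)},& s>\rho.\end{cases}$$

Independent noise corresponds to $\rho=\sqrt d$. In that case the minimax squared error is of order $\sigma^2\phi$ for known $\sigma$, by Collier, Comminges and Tsybakov [7], and of order $\sigma^2\phi^*$ for unknown $\sigma$, by Comminges et al. [8]. The main result of Wang, Yang and Tsybakov [14] is that these are the minimax rates on $\Theta(s,d,\rho)$ for every $\rho$. We prove it in the following form.

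**Main theorem.** *Let $\sqrt d\le\rho\le d$. If $\sigma$ is known and $1\le s\le d$, then*
$$\inf_{\hat T}\sup_{\Theta(s,d,\rho)}\mathbf E(\hat T-\|\theta\|_2)^2\asymp\sigma^2\phi .$$
*If $\sigma$ is unknown and $1\le s\le d/8$, then*
$$\inf_{\hat T}\sup_{\Theta(s,d,\rho)}\sup_{\sigma>0}\ \sigma^{-2}\,\mathbf E(\hat T-\|\theta\|_2)^2\asymp\phi^* .$$
*Both lower bounds also hold in probability, for all $1\le s\le d$.*

This is the combination of Theorems 1, 2, 4 and 5 below, and it corresponds to Theorems 3 and 8 of [14]. The second assertion is somewhat stronger than its counterpart there. For $s\le\rho$, the uniform upper bound of [14] holds in probability, with an estimator that depends on the confidence level. Its proof also assumes $s\le d/100$.

The proof in [14] is the only one we know. Most of its length goes into the case of unknown $\sigma$. We shorten it in four places.

1. **No estimated threshold.** In [14] the observations are thresholded at an estimated level. This level depends on the same noise and can be too low, which leads to a separate quantile safeguard and to a leave-one-out analysis. We keep the $k$ largest observations for a deterministic $k$. This set and the set selected with the true $\sigma$ are nested, so comparing them comes down to counting.

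2. **One estimator of $\sigma$.** In [14] a dyadic median, an inverted distribution function and a truncated Fourier estimator are analyzed in turn. We read $\sigma^2$ off the empirical characteristic function just before it first drops below a given level on a dyadic grid. No pilot estimator is needed.

3. **One covariance inequality.** The separate Gaussian covariance computations of [14] are replaced by a classical consequence of Mehler's formula (see, e.g., [1]).

4. **Direct lower bounds.** The argument of [14] reduces to the lower bound of [7] and to a modification of a proof in the supplement of [8]. We prove both bounds in full. For unknown $\sigma$, we join two priors by a path of compound Poisson laws and bound the Fisher information along the path.

Several ingredients are borrowed. The estimator for known $\sigma$, the passage from $\|\theta\|_2^2$ to $\|\theta\|_2$, the use of a dyadic grid and the block covariance matrices are taken from [14], which builds on [7, 8]. The logarithm of the empirical characteristic function is used to estimate $\sigma^2$ in [8, 14], and choosing the frequency by a level crossing is due to Jin and Cai [10].

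The lower bound for known $\sigma$ is the usual second moment method, as in [2, 7]. For unknown $\sigma$ we combine moment matching [11, 5, 6] with a Fourier construction of the kind used in [4, 8]. Exchanging Gaussian variance for Poisson jumps is a known device for Lévy processes [9, 3], and information bounds along paths of jump measures appear in [12].

Sections 2, 3 and 4 state the results for known $\sigma$, for the estimation of $\sigma$, and for unknown $\sigma$. Section 5 gives the consequence for testing, and Section 6 contains the proofs.

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. We write $S$ for the support of $\theta$, $Z$ for a standard normal variable, $\gamma$ for its density, and $\mathrm{TV}$ for the total variation distance. When $\sigma_i>0$ we put $X_i=Y_i/\sigma_i$ and $\xi_i=\varepsilon_i/\sigma_i$, so that $X_i=\sigma\xi_i$ for $i\notin S$. The correlation matrix of the noise is $R=(\Sigma_{ij}/(\sigma_i\sigma_j))$.

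## 2. Estimating the norm with known $\sigma$

Let $\tau=3\sqrt{\log(1+\rho^2/s^2)}$ if $s\le\rho$, and $\tau=0$ otherwise. Put
$$q=\mathbf P(|Z|\ge\tau),\qquad \beta=\mathbf E\big[Z^2\,\big|\,|Z|\ge\tau\big],\qquad J=\{i:\ |Y_i|\ge\sigma\sigma_i\tau\}.$$
The estimators of [14] are
$$\hat Q=\sum_{i\in J}(Y_i^2-\sigma^2\sigma_i^2\beta),\qquad \hat N=|\hat Q|^{1/2}.$$

**Theorem 1.** *If $\|\theta\|_0\le s$, $\max_i\sigma_i\le1$ and $\|\Sigma\|_F\le\rho$, then*
$$\mathbf E(\hat Q-\|\theta\|_2^2)^2\lesssim\sigma^2\,\theta^\top\Sigma\theta+\sigma^4\phi^2,\qquad \mathbf E(\hat N-\|\theta\|_2)^2\lesssim\sigma^2\phi .$$

**Theorem 2.** *For all $\sigma>0$, $1\le s\le d$ and $\sqrt d\le\rho\le d$,*
$$\inf_{\hat T}\sup_{\Theta(s,d,\rho)}\mathbf P\Big(|\hat T-\|\theta\|_2|\ge\tfrac18\sigma\sqrt\phi\Big)\ge\tfrac14 .$$

**Remark 1 (general losses).** Let $w\ge0$ be non-decreasing, with $w(u_0)>0$. Theorem 2 gives
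$$\inf_{\hat T}\sup_{\Theta(s,d,\rho)}\mathbf E\,w\Big(C_w\frac{|\hat T-\|\theta\|_2|}{\sigma\sqrt\phi}\Big)\ge\frac{w(u_0)}4,\qquad C_w=8u_0 .$$
One can take $C_w=1$ whenever $w$ is positive on $(0,\infty)$. Theorem 5 below has the analogous consequence with $\phi^*$.

Theorems 2 and 8 of [14] are printed with $C_w=1$ for every non-zero $w$. In that generality a constant inside $w$, as in [8], is necessary. Take $s=1$, $w(u)=\mathbf 1\{u\ge2\}$ and $\hat T=\max_i|Y_i|$. Then $\phi=\phi^*\ge\log d$ and $|\hat T-\|\theta\|_2|\le\sigma\max_i|\varepsilon_i|$. The risk with $C_w=1$ is therefore at most $d\,\mathbf P(|Z|\ge2\sqrt{\log d})\le1/d$.

## 3. Estimating $\sigma^2$

Suppose that all $\sigma_i$ are positive. For $t>0$ let
$$\hat\varphi(t)=\frac1d\sum_{i=1}^d\cos\big(\sqrt{2t}\,X_i\big).$$
When $\theta=0$, its mean is $e^{-\sigma^2t}$. Given $\lambda\ge2$, and writing $2^{\mathbb Z}$ for the set of integer powers of $2$, define
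$$\hat t=\min\{t\in2^{\mathbb Z}:\ \hat\varphi(2t)<e^{-\lambda}\},\qquad \hat\sigma^2=-\frac{\log\hat\varphi(\hat t)}{\hat t}.$$
If the set is empty, put $\hat\sigma^2=0$. Otherwise the minimum exists because $\hat\varphi(0+)=1$. Minimality gives $\hat\varphi(\hat t)\ge e^{-\lambda}$, so that
$$0\le\hat\sigma^2\le\lambda/\hat t. \tag{1}$$

**Theorem 3.** *Let $\|\theta\|_0\le s\le d/8$ and $\|R\|_F\le\rho$. Put $\lambda^*=2+\frac1{10}\log(1+s/\rho)$. For every $\lambda\in[2,\lambda^*]$,*
$$\mathbf E\Big|\frac{\hat\sigma^2}{\sigma^2}-1\Big|\lesssim\frac{s+\rho}{\lambda d}.$$

The choice $\lambda=2$ uses neither $s$ nor $\rho$ and gives the rate of [14, Theorem 4]. The choice $\lambda=\lambda^*$ gives the rate of [14, Theorem 5].

## 4. Estimating the norm with unknown $\sigma$

The set $J$ is no longer available, but its size is known approximately. Let
$$k=d\wedge\big(s+\lceil dq\rceil\big),$$
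and let $I$ be the set of indices of the $k$ largest $|X_i|$, with ties broken by index. With $\hat\sigma^2$ from Section 3 and $\lambda=\lambda^*$, define
$$\hat Q^*=\sum_{i\in I}(Y_i^2-\hat\sigma^2\sigma_i^2\beta),\qquad \hat N^*=|\hat Q^*|^{1/2}.$$

**Theorem 4.** *If $\|\theta\|_0\le s\le d/8$, $0<\sigma_i\le1$ for all $i$, and $\|R\|_F\le\rho\le d$, then for every $\sigma>0$,*
$$\mathbf E(\hat N^*-\|\theta\|_2)^2\lesssim\sigma^2\phi^* .$$

On $\Theta(s,d,\rho)$ we have $R=\Sigma$. Unequal variances $c_*\le\sigma_i^2\le1$, as allowed in [14], are covered by taking $\rho=d\wedge(\|\Sigma\|_F/c_*)$. Compared with $\rho=\|\Sigma\|_F$, this changes $\phi^*$ by a factor bounded in terms of $c_*$.

By Markov's inequality, $\hat N^*$ thus has all the guarantees that Theorems 6, 7 and 8(i)–(ii) of [14] give for their estimators. It needs no condition on the smallest eigenvalue of $\Sigma$. We make no new claim about those estimators themselves.

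**Theorem 5.** *There is an absolute constant $c>0$ such that, for all $1\le s\le d$ and $\sqrt d\le\rho\le d$,*
$$\inf_{\hat T}\sup_{\Theta(s,d,\rho)}\sup_{\sigma>0}\mathbf P\Big(|\hat T-\|\theta\|_2|\ge c\,\sigma\sqrt{\phi^*}\Big)\ge\tfrac14 .$$

## 5. Testing for the presence of a signal

Let $\sigma$ be known, and consider testing $\theta=0$ against $\|\theta\|_2\ge u$ within $\Theta(s,d,\rho)$. The risk of a test is the sum of its worst-case error probabilities of the two kinds. Let $u_\eta^*$ be the infimum of those $u$ for which some test has risk at most $\eta$. We recover [14, Corollary 1].

**Corollary 1.** *For $0<\eta<1/2$, we have $\frac14\sigma\sqrt\phi\le u^*_\eta\lesssim\sigma\sqrt{\phi/\eta}$.*

Indeed, by Theorem 1 and Markov's inequality, the test $\mathbf 1\{\hat N>u/2\}$ has risk $\lesssim\sigma^2\phi/u^2$. Conversely, the proof of Theorem 2 gives a mixture of alternatives with $\|\theta\|_2\ge\frac14\sigma\sqrt\phi$ that is within total variation distance $1/2$ of a null distribution.

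## 6. Proofs

### 6.1. Two facts about Gaussian variables

The Hermite polynomials are defined by $e^{az-a^2/2}=\sum_{j\ge0}a^jH_j(z)/j!$. The functions $H_j/\sqrt{j!}$ form an orthonormal basis of $L^2(\gamma)$.

**Lemma 1.** *Let $\zeta,\zeta'$ be jointly Gaussian standard variables with correlation $\nu$, and let $f,g\in L^2(\gamma)$. Then*
$$|\mathrm{Cov}(f(\zeta),g(\zeta'))|\le|\nu|\sqrt{\mathrm{Var}f(Z)\,\mathrm{Var}\,g(Z)} .$$
*If $f$ or $g$ is even, $|\nu|$ can be replaced by $\nu^2$.*

*Proof.* Expanding $\mathbf E\,e^{a\zeta-a^2/2}e^{b\zeta'-b^2/2}=e^{\nu ab}$ gives $\mathbf EH_j(\zeta)H_l(\zeta')=j!\,\nu^j\mathbf 1\{j=l\}$. Hence the covariance equals $\sum_{j\ge1}f_jg_j\nu^j$, where $f_j,g_j$ are the coefficients in the orthonormal basis. The term $j=1$ vanishes if $f$ or $g$ is even. Apply the Cauchy–Schwarz inequality. ∎

**Lemma 2.** *We have $\rho\sqrt q\le s\wedge\rho$, $\ \tau^2\le\beta\le\tau^2+2$, and $\mathbf E(Z^2-\tau^2)_+^2\le8q$.*

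*Proof.* The density of $Z^2$ is proportional to $x^{-1/2}e^{-x/2}$. Therefore
$$\mathbf P(Z^2\ge a+b)\le e^{-b/2}\,\mathbf P(Z^2\ge a),\qquad a,b\ge0.$$
Taking $a=0$ gives $q\le e^{-\tau^2/2}\le1\wedge(s/\rho)^2$. Taking $a=\tau^2$ and integrating against $db$ and $2b\,db$ gives the other two upper bounds. The inequality $\beta\ge\tau^2$ is immediate. ∎

### 6.2. Proofs for Section 2

#### 6.2.1. Proof of Theorem 1

By scaling, let $\sigma=1$. Put $D=\hat Q-\|\theta\|_2^2-2\theta^\top\varepsilon$. Coordinates with $\sigma_i=0$ contribute nothing to $D$, and we omit them. Let
$$f(x)=(x^2-\beta)\mathbf 1\{|x|\ge\tau\},\qquad b(x)=x^2-f(x)\in[0,\beta].$$
Since $\hat Q=\sum_i\sigma_i^2f(X_i)$ and $\sigma_i^2(X_i^2-\xi_i^2)=\theta_i^2+2\theta_i\varepsilon_i$,
$$D=\sum_{i}\sigma_i^2f(\xi_i)+\sum_{i\in S}\sigma_i^2\big(b(\xi_i)-b(X_i)\big).$$
The function $f$ is even and $\mathbf Ef(Z)=0$. By Lemma 2,
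$$\mathrm{Var}f(Z)=q\,\mathrm{Var}\big(Z^2\,\big|\,|Z|\ge\tau\big)\le\mathbf E(Z^2-\tau^2)_+^2\le8q.$$
By Lemma 1, the first sum in $D$ has second moment at most
$$8q\sum_{i,j}\sigma_i^2\sigma_j^2R_{ij}^2\le8q\rho^2\le8(s\wedge\rho)^2\lesssim\phi^2 .$$
If $s>\rho$, then $b\equiv1$ and the second sum vanishes. Otherwise its absolute value is at most $s\beta\lesssim\phi$. Thus $\mathbf ED^2\lesssim\phi^2$, which proves the first bound.

The inequalities $|\sqrt{|x+y|}-\sqrt{|x|}|\le\sqrt{|y|}$ and $|\sqrt{|1+y|}-1|\le|y|$ give
$$|\hat N-\|\theta\|_2|\le\sqrt{|D|}+2|\theta^\top\varepsilon|/\|\theta\|_2,$$
where the last term is absent if $\theta=0$. The second bound follows, because $\theta^\top\Sigma\theta/\|\theta\|_2^2\le\|\Sigma_{S,S}\|_F\le s\wedge\rho\lesssim\phi$. ∎

#### 6.2.2. The submodel used in both lower bounds

Let $r=s\wedge\lfloor\rho^2/d\rfloor\ge1$. Split the coordinates into $p=\lceil d/r\rceil$ blocks of size $r$, the last one possibly smaller. Let $\Sigma_{ij}=1$ if $i$ and $j$ lie in the same block, and $\Sigma_{ij}=0$ otherwise. If $r_1,\dots,r_p$ are the block sizes, then
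$$\|\Sigma\|_F^2=\sum_jr_j^2\le rd\le\rho^2 .$$
We only use vectors $\theta$ that take a constant value $\mu_j$ on block $j$. Observing $Y$ is then equivalent to observing $p$ independent variables with laws $\mathcal N(\mu_j,\sigma^2)$.

The next lemma is the method of two fuzzy hypotheses [13, Section 2.7.4].

**Lemma 3.** *For $t=0,1$, let $M_t$ be the law of $Y$ when $\sigma^2=v_t$ and $\theta$ is drawn from a prior $\pi_t$. Suppose that $a_0<a_1$ and*
$$\pi_0(\|\theta\|_0\le s,\ \|\theta\|_2\le a_0)\ge1-\eta,\qquad \pi_1(\|\theta\|_0\le s,\ \|\theta\|_2\ge a_1)\ge1-\eta .$$
*Then every estimator $\hat T$ satisfies*
$$\sup_{\|\theta\|_0\le s,\ \sigma^2\in\{v_0,v_1\}}\mathbf P\Big(|\hat T-\|\theta\|_2|\ge\frac{a_1-a_0}2\Big)\ge\frac{1-\mathrm{TV}(M_0,M_1)}2-\eta .$$

*Proof.* Let $B=\{\hat T\ge(a_0+a_1)/2\}$. Each of $M_0(B)$ and $M_1(B^c)$ is at most $\eta$ plus the supremum, and their sum is at least $1-\mathrm{TV}(M_0,M_1)$. ∎

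#### 6.2.3. Proof of Theorem 2

By scaling, let $\sigma=1$. Put $\ell=\lfloor s/r\rfloor$ and $m=\lfloor d/s\rfloor$. Since $\ell mr\le d$, we can form $\ell$ disjoint groups of $m$ full blocks.

Let $\pi_0$ be the point mass at $0$. Under $\pi_1$, independently in each group, one uniformly chosen block receives the value $\pm a$ with a uniform sign, where $a^2=\log(1+\sqrt{m/\ell})$. All other blocks are zero.

The likelihood ratio of a group with observations $z_1,\dots,z_m$ is $m^{-1}\sum_je^{-a^2/2}\cosh(az_j)$. Its second moment under $M_0$ is
$$1+\frac{\cosh(a^2)-1}{m}\le1+\frac1{2\ell},$$
because $\cosh\log(1+y)-1=y^2/(2+2y)$. Hence $\chi^2(M_1,M_0)\le e^{1/2}-1<1$, and $\mathrm{TV}(M_0,M_1)\le\frac12\sqrt{\chi^2(M_1,M_0)}\le\frac12$.

Put $x=\rho/s$. From $r\ge s\wedge\frac{\rho^2}{2d}$ and $\rho\le d$ we get
$$\frac m\ell\ge\frac{dr}{2s^2}\ge\frac{x\wedge x^2}4,\qquad\text{so}\qquad e^{4a^2}\ge\Big(1+\frac{\sqrt x\wedge x}2\Big)^4\ge1+x .$$
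Also, $\phi\le2s\log(1+x)$ in both regimes. Under $\pi_1$ we therefore have $\|\theta\|_0=\ell r\le s$ and $\|\theta\|_2^2=\ell ra^2\ge sa^2/2\ge\phi/16$. Apply Lemma 3 with $\eta=0$, $a_0=0$ and $a_1=\sqrt\phi/4$. ∎

### 6.3. Proof of Theorem 3

Since $\mathbf E\cos(\sqrt{2t}X_i)=e^{-\sigma^2t}\cos(\sqrt{2t}\,\theta_i/\sigma_i)$, we have
$$\big|e^{\sigma^2t}\,\mathbf E\hat\varphi(t)-1\big|\le2s/d\le1/4. \tag{2}$$
As a function of $\xi_i$, the variable $\cos(\sqrt{2t}X_i)$ is Lipschitz with constant $\sigma\sqrt{2t}$, so its variance is at most $2\sigma^2t$. This function is even for $i\notin S$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$\mathrm{Var}\,\hat\varphi(t)\le\frac{2\sigma^2t}{d^2}\Big(\sum_{i,j}R_{ij}^2+\sum_{i,j\in S}|R_{ij}|\Big)\le2\sigma^2t\,\frac{\rho(\rho+s)}{d^2}.$$
Define
$$\mathcal T=\{t\in2^{\mathbb Z}:\sigma^2t\le4\lambda\},\qquad \Delta=e^{4\lambda}\sup_{t\in\mathcal T}|\hat\varphi(t)-\mathbf E\hat\varphi(t)| .$$
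We bound the squared supremum by the sum of squares. Since $\sum_{t\in\mathcal T}\sigma^2t\le8\lambda$ and $e^{10\lambda}\rho\le e^{20}(\rho+s)$,
$$\mathbf E\Delta^2\le16\lambda e^{8\lambda}\frac{\rho(\rho+s)}{d^2}\lesssim\lambda e^{-2\lambda}\frac{(\rho+s)^2}{d^2}\lesssim\Big(\frac{\rho+s}{\lambda^2d}\Big)^2. \tag{3}$$
Let $W=d^{-1}\sum_i\xi_i^2$, so that $\mathbf EW^2\le3$. We claim that, for every outcome,
$$\Big|\frac{\hat\sigma^2}{\sigma^2}-1\Big|\le\frac{16s}{\lambda d}+4\Delta(1+4\lambda W). \tag{4}$$
The theorem follows from (3), (4) and the Cauchy–Schwarz inequality.

*Case I: $\Delta\le1/4$.* By (2), $|e^{\sigma^2t}\hat\varphi(t)-1|\le\Delta+2s/d\le1/2$ on $\mathcal T$. Hence
$$|\log\hat\varphi(t)+\sigma^2t|\le2\Delta+4s/d\le1,\qquad t\in\mathcal T. \tag{5}$$
The largest $t\in\mathcal T$ has $\sigma^2t>2\lambda$, and so $\log\hat\varphi(t)<1-2\lambda<-\lambda$. Thus $\hat t$ exists, and both $\hat t$ and $2\hat t$ lie in $\mathcal T$.

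At $t=2\hat t$, inequality (5) gives $2\sigma^2\hat t>\lambda-1$, so $\sigma^2\hat t\ge\lambda/4$. At $t=\hat t$, after division by $\sigma^2\hat t$, it gives
$$\Big|\frac{\hat\sigma^2}{\sigma^2}-1\Big|\le\frac{8\Delta+16s/d}{\lambda},$$
which implies (4).

*Case II: $\Delta>1/4$.* It suffices to show that $\hat\sigma^2\le4\lambda\sigma^2W$, and we may assume that $\hat t$ exists. Using $\cos y\ge1-y^2/2$ for $i\notin S$ and $\cos y\ge-1$ for $i\in S$, we obtain
$$\tfrac14>e^{-\lambda}>\hat\varphi(2\hat t)\ge1-2s/d-2\sigma^2\hat tW\ge\tfrac34-2\sigma^2\hat tW .$$
So $1/\hat t\le4\sigma^2W$, and (1) gives the required bound. ∎

### 6.4. Proofs for Section 4

#### 6.4.1. Proof of Theorem 4

Theorem 1 applies because $\|\Sigma\|_F\le\|R\|_F\le\rho$. Moreover, $\phi\le\phi^*$ and $(\hat N^*-\hat N)^2\le|\hat Q^*-\hat Q|$. It is therefore enough to show that $\mathbf E|\hat Q^*-\hat Q|\lesssim\sigma^2\phi^*$. As $\sigma_i\le1$,
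$$\frac{|\hat Q^*-\hat Q|}{\sigma^2}\le k\beta\Big|\frac{\hat\sigma^2}{\sigma^2}-1\Big|+\sum_{i\in I\triangle J}\Big|\frac{X_i^2}{\sigma^2}-\beta\Big| . \tag{6}$$
If $s>\rho$, then $\beta=1$, $k=d$ and $I=J$. By Theorem 3, the right-hand side of (6) has mean $\lesssim s/\lambda^*\lesssim\phi^*$.

Now let $s\le\rho$, so that $s\le s\beta\lesssim\phi^*$. We have $dq\le k\le dq+2s$, and $q\rho\le s$ by Lemma 2. By Theorem 3 and $\rho\le d$, the first term of (6) has mean
$$\lesssim\beta(dq+2s)\rho/d\le3s\beta .$$

For the second term, we first count the summands. Both $I$ and $J$ consist of the indices of the largest $|X_i|$, so one of them contains the other. Let $L=\#\{i:|\xi_i|\ge\tau\}$, which differs from $|J|$ by at most $s$. Then
$$|I\triangle J|=\big||J|-k\big|\le|L-dq|+3s .$$
Here $\mathbf EL=dq$, and $\mathrm{Var}\,L\le q\rho^2\le s^2$ by Lemmas 1 and 2. Thus $\mathbf E|I\triangle J|^2\le16s^2$.

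Next we bound each summand. Define $V\ge0$ by
$$V^2=\frac1{dq}\sum_{j=1}^d(\xi_j^2-\tau^2)_+^2,$$
so that $\mathbf EV^2\le8$ by Lemma 2.

- If $i\in I\setminus J$, then $X_i^2/\sigma^2<\tau^2$.
- If $i\in J\setminus I$, then $k<d$, so $I$ contains at least $k-s\ge dq$ indices $j\notin S$. Each of them satisfies $\xi_j^2\ge X_i^2/\sigma^2\ge\tau^2$. This forces $X_i^2/\sigma^2\le\tau^2+V$.

Since $\tau^2\le\beta$, every summand is at most $\beta+V$. By the Cauchy–Schwarz inequality, the second term of (6) has mean at most $4s(\beta+\sqrt8)\lesssim\phi^*$. ∎

#### 6.4.2. Proof of Theorem 5

Let $K\ge e$ be a large absolute constant, fixed below. If $s\le K\rho$, then $\phi^*\le K\phi$ and Theorem 2 applies. So let $s>K\rho$. In the submodel of Section 6.2.2 we then have $r=\lfloor\rho^2/d\rfloor$ and $p\le2d/r\le4d^2/\rho^2$. Put $n=\lceil2\log(s/\rho)\rceil$, so that $e^{-n}\le\rho^2/s^2$ and $s/n\ge\phi^*/3$.

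*Construction of the priors.* Fix once and for all a real even Schwartz function $g$ such that
$$\int e^{iuy}g(y)\,dy=-u^2\qquad\text{for }|u|\le1 .$$
It is obtained by Fourier inversion of $-u^2$ times a smooth even cutoff. Let $A=\int|g|\ge1$ and
$$h(y)=\frac{\sqrt n}3\sin\frac yn,\qquad\text{so that}\qquad |h(y)|\le\frac{\sqrt n}3\wedge\frac{|y|}{3\sqrt n}.$$
For $0\le j\le n$, the function $h^j$ is a linear combination of exponentials $e^{iuy}$ with $|u|\le1$. On such functions, integration against $g$ returns the second derivative at $0$. Hence
$$\int h^jg=(h^j)''(0)=\frac2{9n}\mathbf 1\{j=2\},\qquad 0\le j\le n. \tag{7}$$

Let $g_+$ and $g_-$ be the positive and negative parts of $g$. For $t\in[0,1]$ set
$$\kappa=\frac s{8Ad},\qquad\delta=\frac{2\kappa}{9n},\qquad g_t=tg_++(1-t)g_-,\qquad v_t=1+(1-t)\delta\le2 .$$
By (7) with $j=0$, we have $\int g_t=A/2$. Let $\mu$ be the sum of a Poisson$(\kappa A/2)$ number of independent copies of $h(U)$, where $U$ has density $2g_t/A$. The variable $\mu$ is symmetric, and its $j$-th cumulant is $\kappa\int h^jg_t$.

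Let $\pi_t$ be the prior under which $\mu_1,\dots,\mu_p$ are independent copies of $\mu$. Let $M_t$ be the law of $Y$ under $\pi_t$ with $\sigma^2=v_t$.

*Separation of the priors.* Under $\pi_t$ we have $\mathbf E\|\theta\|_0\le d\kappa A/2=s/16$. So $\|\theta\|_0\le s$ with probability at least $15/16$.

The bound $|h(y)|\le|y|/\sqrt n$ gives
$$\mathbf E\mu^2=\kappa\int h^2g_t\lesssim\frac\kappa n,\qquad \mathbf E\mu^4=\kappa\int h^4g_t+3(\mathbf E\mu^2)^2\lesssim\frac\kappa{n^2}.$$
Let $m_t$ be the mean of $\|\theta\|_2^2=\sum_jr_j\mu_j^2$ under $\pi_t$. Using (7), $\sum_jr_j^2\le\rho^2$ and $\rho\le d$, we get
$$m_t\lesssim\frac sn,\qquad m_1-m_0=d\delta\asymp\frac sn,\qquad \mathrm{Var}\|\theta\|_2^2\lesssim\frac{\rho^2\kappa}{n^2}\le\frac1K\Big(\frac sn\Big)^2 .$$
By Chebyshev's inequality, we can fix $K$ so that $|\|\theta\|_2^2-m_t|\le d\delta/3$ with probability at least $15/16$. The hypotheses of Lemma 3 then hold with $\eta=1/8$, $a_0^2=m_0+d\delta/3$ and $a_1^2=m_1-d\delta/3$. Moreover,
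$$a_1-a_0\ge\frac{d\delta}{6\sqrt{m_1}}\gtrsim\sqrt{s/n}\gtrsim\sqrt{\phi^*}.$$
Since $v_0,v_1\le2$, the theorem follows once we show that $\mathrm{TV}(M_0,M_1)\le1/8$.

*Distance between the mixtures.* Under $M_t$, the $p$ block observations are independent with density $f_t=\nu_t*\gamma$, where $\nu_t$ is the law of $\mu$ convolved with $\mathcal N(0,v_t-1)$. The characteristic function of $f_t$ is
$$\psi_t(u)=\exp\Big(-\frac{v_tu^2}2+\kappa\int(e^{iuh}-1)g_t\Big).$$
Since $\partial_tg_t=g$ and $\int g=0$,
$$\partial_t\psi_t(u)=\psi_t(u)\Big(\frac{\delta u^2}2+\kappa\int e^{iuh}g\Big).$$
This is $O((1+u^2)e^{-u^2/2})$ uniformly in $t$, so we may differentiate the Fourier inversion formula. As $\gamma''=H_2\gamma$, we obtain $\partial_tf_t=\nu_t*(G\gamma)$, where
$$G(z)=\kappa\int e^{zh(y)-h(y)^2/2}g(y)\,dy-\frac\delta2H_2(z)=\kappa\sum_{j>n}\frac{H_j(z)}{j!}\int h^jg .$$
The second equality follows from (7) and the choice of $\delta$. Termwise integration is valid in $L^2(\gamma)$ because $h$ is bounded. Using $h^2\le n/9$, we find
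$$\mathbf EG(Z)^2\le\kappa^2A^2\sum_{j>n}\frac{(n/9)^j}{j!}\le\kappa^2A^2\Big(\frac e9\Big)^n\le\kappa^2A^2e^{-n}\le\frac{\rho^2}{64d^2}\le\frac1{16p}.$$
By the Cauchy–Schwarz inequality, $(\nu_t*(G\gamma))^2\le f_t\cdot\big(\nu_t*(G^2\gamma)\big)$. The Fisher information of one observation therefore satisfies
$$\int\frac{(\partial_tf_t)^2}{f_t}\le\mathbf EG(Z)^2\le\frac1{16p}.$$
The scores are centered, since $\int\partial_tf_t=\mathbf EG(Z)=0$. Hence the joint density $F_t=f_t^{\otimes p}$ has Fisher information at most $1/16$, and
$$\mathrm{TV}(M_0,M_1)\le\frac12\int_0^1\!\!\int|\partial_tF_t|\,dt\le\frac12\int_0^1\Big(\int\frac{(\partial_tF_t)^2}{F_t}\Big)^{1/2}dt\le\frac18 .$$
∎

## References

[1] Arcones, M. A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. *Ann. Probab.* **22**, 2242–2274.

[2] Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8**, 577–606.

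[3] Belomestny, D. and Trabs, M. (2018). Low-rank diffusion matrix estimation for high-dimensional time-changed Lévy processes. *Ann. Inst. Henri Poincaré Probab. Stat.* **54**. arXiv:1510.04638.

[4] Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* **38**, 100–145.

[5] Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**, 1012–1041.

[6] Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* **47**, 93–126.

[7] Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **45**, 923–958.

[8] Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. *Ann. Statist.* **49**, 1347–1377.

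[9] Jacod, J. and Reiß, M. (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Ann. Statist.* **42**, 1131–1144.

[10] Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *J. Amer. Statist. Assoc.* **102**, 495–506.

[11] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

[12] Trabs, M. (2015). Information bounds for inverse problems with application to deconvolution and Lévy models. *Ann. Inst. Henri Poincaré Probab. Stat.* **51**. arXiv:1307.6610.

[13] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

[14] Wang, Y., Yang, P. and Tsybakov, A. B. (2024). Minimax estimation of functionals in sparse vector model with correlated observations. arXiv:2407.14778.
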